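# How Robust Can Sliced Logistic Interaction Selection Be? Sharp Moment Constraints for Generically Correlated Predictors

Claude

*Autonomous unpublished manuscript*

**Abstract.** The S-SODA procedure of Li and Liu (2016) selects variables in an index model by slicing the response and running a stepwise quadratic logistic regression. It was proposed as needing neither the linearity nor the constant variance condition of inverse regression. We study how far this robustness extends when the link is unknown. We take predictors with a density and an exponential moment, and let the sample size grow for each dimension $p$. We ask only that no irrelevant predictor be kept once the forward stages have found the at most $s$ relevant ones.

This requirement always implies the linearity condition. If $s\ge3$ and $p\ge2^{s+1}+2$, then for almost every correlation matrix it implies much more: every joint moment of $d\le s$ standardized predictors, of order below $d\,2^{s-d+2}$, is determined by the correlations and one kurtosis parameter. Under the eigenvalue condition of Li and Liu, that parameter is $O(1/p)$. Up to errors of this size, conditional variances are then constant and the first $2^{s+1}-1$ moments of every predictor are normal. We construct designs showing that all these orders are sharp and that $s\ge3$ is needed. Analogous sharp results hold for interactions of any fixed degree.

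## 1 Introduction

Variable selection in an index model aims to find the relevant predictors without knowing the function that links them to the response. Methods based on sliced inverse regression (Li 1991), such as correlation pursuit (Zhong et al. 2012) and SIRI (Jiang and Liu 2014), pay for this freedom with assumptions on the design. The *linearity condition* asks that each irrelevant predictor have a linear regression on the relevant ones. The *constant variance condition* asks that these regressions be homoscedastic.

Li and Liu (2016) proposed S-SODA, which treats slices of the response as classes and selects main effects and interactions in a multinomial logistic model. They proved consistency when this working model is correct, and concluded that the two design conditions can be dropped. For a general link, however, the working model is misspecified. An irrelevant predictor can then be selected because it supplies a function of the relevant predictors that the model lacks.

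Sufficient conditions for protection against a wrong link are classical (Ruud 1983; Li and Duan 1989), and Kubkowski and Mielniczuk (2017) applied them to active sets in logistic regression. Their strength is well understood when they are imposed on *all linear combinations* of the predictors. Linearity then implies elliptical symmetry (Hardin 1982; Eaton 1986), and constant variance singles out the normal law among elliptical ones (Kelker 1970). Approximate versions hold for most projections of many high-dimensional laws (Hall and Li 1993; Steinberger and Leeb 2018).

Variable selection conditions only on *coordinates*. The closest earlier work in that setting concerns stochastic processes. Bryc and Plucińska (1985) characterized nondegenerate infinite Gaussian sequences by linear regressions and constant conditional variances. Szabłowski (1989) studied smooth processes, and Bryc (2001) studied stationary sequences with quadratic conditional variances. From this literature we borrow the device of computing a mixed moment by conditioning in two orders; see Bryc (1995). Our problem has finitely many predictors and conditioning sets of size at most $s$, so the law cannot be identified. We know of no earlier result that determines how many moments are identified under such a sparsity bound.

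To motivate the question, let $X_1$ be normal and let $X_2=\sin X_1+\text{noise}$, a construction used in the simulations of Li and Liu. Theorem 1 below gives a smooth increasing link, depending on $X_1$ alone, under which S-SODA selects $X_2$ with probability tending to one. In contrast, independent predictors with arbitrary marginals cause no such error. We call S-SODA *link-free* for a design if this type of error never persists.

The independent case turns out to be exceptional. Table 1 shows what link-freeness demands for almost every correlation matrix.

| Bound $s$ on the number of relevant predictors | 1 | 2 | 3 | 4 | 5 | $s\ge3$ |
|---|---|---|---|---|---|---|
| Moments forced to be normal | 2 | 3 | 15 | 31 | 63 | $2^{s+1}-1$ |

*Table 1. The largest $k$ for which link-freeness forces the first $k$ standardized moments of every predictor to approach the normal ones as $p\to\infty$. The correlation matrix is generic, and conditions (C3) and (C4) of Section 3 hold.*

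The exponential growth has a simple source: removing one variable from the conditioning set doubles the number of conditional moments under control. We prove that this doubling is exact, for joint as well as marginal moments. We also allow interactions of any degree $D\ge2$. For $s\ge3$ the last entry of Table 1 then becomes $D2^s-1$, so enriching the working model increases the number of constrained moments.

Section 2 describes the procedure and relates link-freeness to conditional moments. Section 3 states the moment constraints and their sharpness. Section 4 gives examples, including the cases $s=1$ and $s=2$, and Section 5 discusses the scope of the results. Proofs are in the Supplemental Materials.

## 2 Sliced Selection with an Unknown Link

### 2.1 Polynomial logistic working model and its extended BIC

A *design* is the law of a vector $X\in\mathbb R^p$ that has a Lebesgue density and satisfies $E e^{c\|X\|}<\infty$ for some $c>0$. We observe $n$ independent copies of $(X,Y)$, where
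$$
Y=f(X_P)+\sigma\varepsilon. \tag{1}
$$
Here $P\subset\{1,\dots,p\}$ is nonempty, $f$ is measurable, $\sigma>0$, and $\varepsilon\sim N(0,1)$ is independent of $X$.

Fix integers $D\ge2$ and $H\ge2$ and a constant $\gamma\ge0$. A *term* is a monomial in $X$ of degree between $1$ and $D$. Let $S_C$ denote the set of terms involving only $X_C$.

The sample is cut into $H$ slices at the sample quantiles of $Y$ of orders $h/H$. For a set $S$ of terms, let $\hat l_n(S)$ be the maximized log-likelihood of the multinomial logistic regression of the slice label on $S$ and an intercept. The extended BIC (Chen and Chen 2008) is
$$
\mathrm{EBIC}(S)=-2\hat l_n(S)+|S|(\log n+2\gamma\log p).
$$

### 2.2 S-SODA of degree $D$

Each of the following stages repeatedly makes the move with the smallest EBIC, and stops when no move lowers it.

1. **Main effects.** Add main effects one at a time, ending with a set $M$.
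2. **Variable addition.** Starting from $C=\emptyset$, add predictors to $C$ one at a time, scoring the model $M\cup S_C$. A fixed number of further additions may be made after the stopping point. Call the resulting model $S_F$.
3. **Backward elimination.** Delete terms from $S_F$ one at a time, ending with $\hat S$.

For $D=2$ this is the procedure of Li and Liu (2016).

### 2.3 Link-free selection

**Definition 1 (Link-freeness).** S-SODA is *link-free at sparsity $s$* for a design if, for every model (1) with $|P|\le s$,
$$
\Pr\big(S_F\supseteq S_P\ \text{ and }\ \hat S\not\subseteq S_P\big)\to0\qquad(n\to\infty).
$$

This is weaker than selection consistency. It does not require that the relevant predictors be found, and it asks for no uniformity in $f$ or $p$.

Consider two conditions on the design, each imposed for all $P$ with $1\le|P|\le s$.

- **(R)** For $j\notin P$ and $1\le l\le D$, $E[X_j^l\mid X_P]$ is a polynomial of degree at most $l$.
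- **(R+)** For every term $Z$, $E[Z\mid X_P]$ is a polynomial of degree at most $D$.

For $D=2$, condition (R) says that regressions are linear and conditional variances are quadratic.

**Theorem 1 (Conditional moments).** *For every design, (R+) implies that S-SODA is link-free at sparsity $s$, and link-freeness implies (R).*

*More precisely, suppose that (R) fails for a set $P$, and fix $\eta\in(0,1)$. For almost every $\beta\in\mathbb R^P$, all but finitely many $\psi\in[0,2\pi)$, and all sufficiently large $\sigma$, the model*
$$
Y=\beta^TX_P+\eta\cos(\beta^TX_P+\psi)+\sigma\varepsilon \tag{2}
$$
*has $\Pr(S_F\supseteq S_P,\ \hat S\not\subseteq S_P)\to1$. The global minimizer of the EBIC also contains an irrelevant predictor with probability tending to one.*

Thus the linearity condition is necessary. Its failure is exposed by a single-index model whose link is increasing and arbitrarily close to linear. Neither a larger $\gamma$ nor an exhaustive search repairs the failure.

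## 3 Theoretical Properties of Link-Free Designs

Let $\mathbf Z$ list the distinct monomials of $X$ of degrees one and two. Li and Liu impose the following two design conditions, whose labels we keep. The constants in them do not depend on $p$.

- **(C3)** The centered coordinates of $\mathbf Z$ have uniformly sub-exponential tails.
- **(C4)** The eigenvalues of $\mathrm{Cov}(\mathbf Z)$ lie in an interval $[\tau_1,\tau_2]\subset(0,\infty)$.

Let $\Sigma$ be the correlation matrix of $X$. For $j\notin B$, let $e_{j|B}$ be the residual of the population linear regression of $X_j$ on $X_B$ and an intercept, scaled to variance one. The partial correlations are $\rho_{ij|B}=E[e_{i|B}e_{j|B}]$.

**Definition 2 (Generic correlations).** A positive definite correlation matrix is *generic* if the following hold for every set $B$ and every $m\ge1$ with $p-|B|\ge2m+2$.

- The numbers $\rho_{ij|B}$, for $i<j$ outside $B$, are distinct.
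- If polynomials $g_i$ $(i\notin B)$ of degree at most $m$ satisfy $g_i(\rho_{ij|B})=g_j(\rho_{ij|B})$ for all $i\ne j$, then they are all equal.

The second requirement is a rank condition on an explicit matrix. By Lemma 2, the generic matrices form an open set of full Lebesgue measure.

Define
$$
K_d=d\,D\,2^{\,s-d+1},\qquad 1\le d\le s.
$$
These orders decrease from $K_1=K_2=D2^s$ to $K_s=2sD$.

**Theorem 2 (Forced moments).** *Let $D\ge2$, $s\ge3$ and $p\ge D2^s+2$. Suppose that $\Sigma$ is generic and that S-SODA is link-free at sparsity $s$, or merely that (R) holds. Standardize the coordinates of $X$, and put $\omega=EX_1^4/3-1$.*

*(a) For $1\le|P|\le s$ and $j\notin P$, with $Q_P=X_P^T\Sigma_P^{-1}X_P$,*
$$
E[e_{j|P}\mid X_P]=0,\qquad E[e_{j|P}^2\mid X_P]=1+\frac{\omega\,(Q_P-|P|)}{2+(|P|+2)\omega}.
$$

*(b) Let $G\sim N(0,\Sigma)$ and $1\le d\le s$. If the monomial $X^\alpha$ involves at most $d$ predictors and has degree $|\alpha|<K_d$, then*
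$$
EX^\alpha=c_{|\alpha|}\,EG^\alpha. \tag{3}
$$
*Both sides vanish for odd $|\alpha|$, and*
$$
c_{2l}=\prod_{a=1}^l\frac{1-b}{1-(2a-1)b},\qquad b=\frac{\omega}{2+3\omega}.
$$

*(c) If the original design satisfies (C4), then*
$$
-\frac{2}{p+2}<\omega\le\frac{2(\tau_2/\tau_1^2-1)}{p+2}.
$$
*Hence, for fixed $D$ and $s$, the factors in (3) are $1+O(1/p)$, and the conditional variances in (a) are $1+O(1/p)$ in $L^2$.*

In other words, dropping the constant variance condition frees a single parameter in these moments. For $b>0$ they are the moments of a multivariate $t$ law, and for $b=0$ they are normal. Condition (C4) drives the parameter to zero as the dimension grows.

The next theorem shows that none of the orders $K_d$ can be increased.

**Theorem 3 (Sharpness).** *Let $D\ge2$ and $p>s\ge3$.*

*(a) For every positive definite correlation matrix $\Sigma$ and every $1\le d\le s$, there is a design with the following properties.*

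- *Its density lies between $1/2$ and $3/2$ times the $N(0,\Sigma)$ density.*
- *Given any $s$ or fewer predictors, its conditional moments of order at most $D$ are those of $N(0,\Sigma)$. In particular, S-SODA is link-free at sparsity $s$.*
- *Its moments of order below $K_d$ are those of $N(0,\Sigma)$, so $\omega=0$.*
- *For every set $A$ of size $d$, $E\prod_{i\in A}X_i^{K_d/d}$ differs from its normal value.*

*(b) There is a constant $c>0$, depending only on $D$ and $s$, with the following property. For each $p$, and every $\Sigma$ in a neighborhood of $I_p$, some design has the second and third properties in (a) with $d=1$, satisfies (C3) and (C4) with constants independent of $p$, and has*
$$
EX_i^{K_1}=(K_1-1)!!+c\qquad\text{for all } i.
$$

Every neighborhood of $I_p$ contains generic matrices. Part (b) therefore shows that the $O(1/p)$ bound on marginal moments fails at order exactly $D2^s$.

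## 4 Examples

The first two examples take $D=2$ and complete Table 1. In each, the design satisfies (C3) because it is bounded. It satisfies (C4) near $\Sigma=I$ by continuity, since at $\Sigma=I$ its coordinates are independent with a fixed marginal density.

**Example 1. One relevant predictor.** Let $w$ be any compactly supported density with mean zero and variance one. For $\Sigma=(\rho_{ij})$ near $I$, consider the density of Sarmanov (1966) type
$$
\prod_iw(x_i)\Big(1+\sum_{i<j}\rho_{ij}x_ix_j\Big).
$$
For distinct $i,j,k$, the conditional means of $X_j$, $X_j^2$ and $X_jX_k$ given $X_i$ are $\rho_{ij}X_i$, $1+\rho_{ij}X_i\,EX_j^3$ and $\rho_{jk}$. Thus (R+) holds with $s=1$, and even the skewness is unrestricted.

**Example 2. Two relevant predictors.** Here the skewness must vanish, but the kurtosis need not approach its normal value.

**Theorem 4 (Sparsity two).** *Let $D=2$ and $p\ge6$. If $\Sigma$ is generic and S-SODA is link-free at sparsity $2$, then every predictor has third central moment zero. On the other hand, for every $\Sigma$ in a neighborhood of $I_p$, S-SODA is link-free at sparsity $2$ for a design with correlation matrix $\Sigma$ and standard semicircle marginals, which have $EX_i^4=2$.*

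So the restriction $s\ge3$ in Theorem 2 cannot be removed. The bivariate laws in this example are those of the free Ornstein–Uhlenbeck process (Bożejko et al. 1997; Bryc 2001). Our construction joins them for arbitrary small correlations, without a Markov ordering.

**Example 3. The rate $1/p$ is attained.** Let $W$ consist of the first $p$ coordinates of a uniform point on the sphere of radius $\sqrt{2p}$ in $\mathbb R^{2p}$, and let $X=\Sigma^{1/2}W$. Given $X_P$, the orthogonal component of the point is uniform on a sphere of squared radius $2p-Q_P$. Hence (R+) holds for all $D$ and $s$. Here $\omega=-1/(p+1)$. At $\Sigma=I$ the eigenvalues of $\mathrm{Cov}(\mathbf Z)$ are $1$, $p/(p+1)$ and $2p/(p+1)$, so (C4) holds nearby.

## 5 Concluding Remarks

The theorems of Li and Liu assume a correct logistic model, and our results do not contradict them. They limit the extension of those theorems to unknown links. The linearity condition cannot be dropped. For $s\ge3$, generic correlations and large $p$, condition (C4) also restores the constant variance condition up to $O(1/p)$.

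The results concern exact consistency with a fixed number of slices. The counterexamples in Theorem 1 have weak signals, and we do not bound the sample size at which their false positives appear. S-SODA may therefore still outperform inverse regression in finite samples, as reported by Li and Liu. Theorem 1 holds for every correlation matrix, but Theorem 2 does not cover structured matrices such as the identity or $(0.5^{|i-j|})$. Finally, (R) and (R+) differ on products of distinct irrelevant predictors. This gap does not affect the sharp orders, since Theorem 2 uses only (R) and all our constructions satisfy (R+).

## Supplemental Materials

### S.1 Proof of Theorem 1

Let $q_h$ be the $h/H$ quantile of $Y$, with $q_0=-\infty$ and $q_H=\infty$. Put $\pi_h(X)=\Pr(q_{h-1}<Y\le q_h\mid X)$, which is positive. Let $Z_S$ list the intercept and the terms of $S$, and define
$$
\Lambda_S(\theta)=E\log\Big(1+\sum_{h<H}e^{\theta_h^TZ_S}\Big),\qquad
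L(S)=\min_\theta\Big\{\Lambda_S(\theta)-\sum_{h<H}\theta_h^TE[\pi_hZ_S]\Big\}.
$$
Because $X$ has a density, the terms are linearly independent and $\Lambda_S$ has a positive definite Hessian. Because all $\pi_h$ are positive, the objective tends to infinity along every ray. It therefore has a unique minimizer $\theta_S^*$.

The response has a positive continuous density, so its sample quantiles are $\sqrt n$-consistent. Its conditional density given $X$ is at most $1/\sigma$, so
$$
E\big[\|Z_S\|\,1\{|Y-q_h|\le u\}\big]\le2uE\|Z_S\|/\sigma.
$$
By Markov's inequality, using sample slices in place of population slices changes the sufficient statistics by $O_p(\sqrt n)$. Hence the log-likelihood $l_n$ has gradient $O_p(\sqrt n)$ at $\theta_S^*$. Its Hessian divided by $n$ converges uniformly on compact sets to $-\nabla^2\Lambda_S$. Concavity gives
$$
\hat l_n(S)-l_n(\theta_S^*)=O_p(1),\qquad \mathrm{EBIC}(S)/(2n)\to L(S)\ \text{ in probability}. \tag{4}
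$$
There are finitely many models. Thus, with probability tending to one,
$$
L(S)<L(S')\ \Longrightarrow\ \mathrm{EBIC}(S)<\mathrm{EBIC}(S')\qquad\text{for all } S,S'. \tag{5}
$$

**Sufficiency of (R+).** The difference between $\pi_h$ and its fitted value under $\theta^*_{S_P}$ is a function of $X_P$. By the score equations it is orthogonal to all polynomials in $X_P$ of degree at most $D$. By (R+) it is then orthogonal to every term. So $\theta^*_{S_P}$, extended by zeros, is the population fit of the full model.

Let $A\subseteq S_P$ be the set of terms with a nonzero coefficient in this fit. If $S\supseteq A$, then $\hat l_n(S)-\hat l_n(A)=O_p(1)$ by (4). If $S\not\supseteq A$, then $L(S)>L(A)$. With probability tending to one, therefore, deleting a term from any $S\supseteq A$ lowers the EBIC exactly when the term is outside $A$. On this event, $S_F\supseteq S_P$ implies $\hat S=A$.

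**Necessity of (R).** Let $\Pi_S$ denote the $L^2$ projection onto the span of $Z_S$.

**Lemma 1.** *Let $Y=\xi+\sigma\varepsilon$, where $\xi=f(X_P)$ has all moments. There is a constant $C_H>0$ such that, as $\sigma\to\infty$,*
$$
L(S)=\log H-C_H\,\sigma^{-2}\,\|\Pi_S(\xi-E\xi)\|_2^2+o(\sigma^{-2}).
$$

*Proof.* Put $\delta=1/\sigma$, and let $\Phi$ and $\phi$ be the standard normal distribution function and density. The scaled quantile $z_h(\delta)=\delta q_h$ solves $E\Phi(z_h-\delta\xi)=h/H$. By the implicit function theorem, $z_h'(0)=E\xi$. Differentiating $\pi_h=\Phi(z_h-\delta\xi)-\Phi(z_{h-1}-\delta\xi)$ gives
$$
E[\pi_hZ_S]=EZ_S/H+\delta\,w_h\,E[(\xi-E\xi)Z_S]+o(\delta),
$$
where $w_h=\phi(z_{h-1}(0))-\phi(z_h(0))$. Note that $w_1\ne0$.

Now $-L(S)$ is the Legendre transform of $\Lambda_S$ evaluated at $(E[\pi_hZ_S])_{h<H}$. At $\delta=0$ this point is $\nabla\Lambda_S(0)$. There the transform has value $-\log H$ and gradient zero, and its Hessian is the inverse of
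$$
\nabla^2\Lambda_S(0)=V\otimes E[Z_SZ_S^T],\qquad V=I_{H-1}/H-\mathbf 1\mathbf 1^T/H^2.
$$
Taylor expansion proves the lemma with $C_H=w^TV^{-1}w/2$. ∎

Suppose that (R) fails for $P$, $j$ and $l$, and take $i\in P$. Then one of the terms $X_j^l$ and $X_i^{D-l}X_j^l$ has a conditional mean given $X_P$ that is not a polynomial of degree at most $D$. Call this term $Z^*$.

Consider the finite family of residuals $W$ consisting of
$$
Z^*-\Pi_{S_P}Z^*\qquad\text{and}\qquad X_i^D-\Pi_SX_i^D\quad(i\in P,\ X_i^D\notin S).
$$
For each of them, $E[W\mid X_P]$ is not almost surely zero. For the first this is the choice of $Z^*$. For the others it follows from $E[WX_i^D]=EW^2>0$.

The Fourier transform $\beta\mapsto E[We^{\mathrm i\beta^TX_P}]$ is therefore not identically zero. It is real analytic because $X$ has an exponential moment. So for almost every $\beta$, all these transforms are nonzero. For such a $\beta$, let $\xi$ be the regression function in (2). Each $E[W\xi]$ is a constant plus a nonzero sinusoid in $\psi$, so it vanishes for at most two values of $\psi$. For all remaining $\psi$ and all large $\sigma$, Lemma 1 gives
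$$
L(S_P\cup\{Z^*\})<L(S_P),\qquad L(S\cup\{X_i^D\})<L(S)\quad(i\in P,\ X_i^D\notin S). \tag{6}
$$

Work on the event (5), and let $S=M\cup S_C$ be the model at the stopping point of Stage 2. Then $L(M\cup S_{C\cup\{k\}})=L(S)$ for every predictor $k$. If some $i\in P$ were outside $C$, then $X_i^D\notin S$, contradicting (6). Thus $C\supseteq P$, and
$$
L(S)=L(M\cup S_{C\cup\{j\}})\le L(S_P\cup\{Z^*\})<L(S_P).
$$
Further additions do not increase $L$. By (5), neither do the deletions of Stage 3. Hence $L(\hat S)<L(S_P)$, and so $\hat S\not\subseteq S_P$. By (5) the global minimizer of the EBIC minimizes $L$, so it is not contained in $S_P$ either. ∎

### S.2 Proof of Theorem 2

**Lemma 2.** *The generic correlation matrices form an open set of full measure.*

*Proof.* Fix $B$ and $m$, and put $q=p-|B|\ge2m+2$. Treat the numbers $r_{ij}=r_{ji}$ as indeterminates. The equations $g_i(r_{ij})=g_j(r_{ij})$ are linear in the coefficients of the $g_i$. They force all $g_i$ to be equal exactly when their rank takes its largest possible value, $(q-1)(m+1)$. We exhibit one array with this rank by a spanning-tree specialization familiar from rigidity theory (Whiteley 1988).

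Choose distinct vertices $u_t,v_t$ for $t=0,\dots,m$. Let tree $t$ contain:

- the edge $u_tv_t$;
- the edges $u_tu_{t'}$ and $v_tv_{t'}$ for $t'>t$;
- the edges $u_tv_{t'}$ and $v_tu_{t'}$ for $t'<t$;
- an edge from $u_t$ to each remaining vertex.

These spanning trees are edge-disjoint. Set $r_{ij}=t$ on tree $t$. The equations then make $g_i(t)$ independent of $i$ at $m+1$ points, so all $g_i$ coincide.

Thus some minor of the required size is a nonzero polynomial in $(r_{ij})$. Evaluated at $(\rho_{ij|B})$, it is a real analytic function on the convex set of positive definite correlation matrices. This function is not identically zero, because the partial correlations range over all positive definite $q\times q$ correlation matrices. Its zero set is therefore null. The same holds for the difference of two partial correlations. Both requirements are open, and there are finitely many pairs $(B,m)$. ∎

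From now on $X$ is standardized. Call a set $B$ **$m$-balanced** if, for every $l\le m$, the conditional moment $E[e_{j|B}^l\mid X_B]$ is the same for all $j\notin B$, and is zero when $l$ is odd. Being $1$-balanced is the linearity condition.

**Lemma 3 (Doubling).** *Let $\Sigma$ be generic and $p-|B|\ge2m+2$. Suppose that $B\cup\{i\}$ is $m$-balanced for every $i\notin B$. Then $B$ is $2m$-balanced. Moreover, for $u+v<2m$ and distinct $i,j\notin B$,*
$$
E[e_{i|B}^u\,e_{j|B}^v\mid X_B]=\Gamma_{uv}(\rho_{ij|B})\,E[e_{i|B}^{u+v}\mid X_B], \tag{7}
$$
*where the polynomial $\Gamma_{uv}$ does not depend on the design.*

*Proof.* Write $e_i=e_{i|B}$ and $r_{ij}=\rho_{ij|B}$, so that
$$
e_j=r_{ij}e_i+(1-r_{ij}^2)^{1/2}\,e_{j|B\cup\{i\}}.
$$
Fix $1\le k\le2m$. For $0\le l\le\min(k,m)$, put
$$
a_{i,l}=E\big[e_i^{k-l}\,e_{j|B\cup\{i\}}^l\mid X_B\big].
$$
Conditioning first on $X_{B\cup\{i\}}$ shows that $a_{i,l}$ does not depend on $j$ and vanishes for odd $l$. We argue at a fixed value of $X_B$ outside a null set.

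For $u\le\min(k,m)$, define
$$
f_{i,u}(r)=\sum_{l\le u,\ l\text{ even}}\binom ul\,a_{i,l}\,r^{u-l}(1-r^2)^{l/2}. \tag{8}
$$
This polynomial has degree at most $u$, has the parity of $u$, and satisfies $f_{i,u}(1)=a_{i,0}$. The polynomials $r^{u-l}(1-r^2)^{l/2}$ in (8) are linearly independent, since they vanish to different orders at zero.

We have $E[e_i^{k-u}e_j^u\mid X_B]=f_{i,u}(r_{ij})$. Exchanging the roles of $i$ and $j$ gives
$$
f_{i,u}(r_{ij})=f_{j,k-u}(r_{ij})\qquad\text{whenever } 0\le u,\,k-u\le m. \tag{9}
$$

*Odd order, $k=2h+1$.* Add the cases $u=h$ and $u=h+1$ of (9). By genericity, $f_{i,h}+f_{i,h+1}$ does not depend on $i$. The two summands have opposite parities, so neither depends on $i$. Equation (9) now says that they agree at all the points $r_{ij}$, of which there are more than $m$. They are therefore equal, and by parity both are zero.

Thus $a_{i,l}=0$ for $l\le h+1$. Every mixed moment of order $k$ has an exponent at most $h$, so all of them vanish. This includes $E[e_i^k\mid X_B]$, and it gives (7) with $\Gamma_{uv}=0$.

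*Even order, $k=2h$.* The case $u=h$ of (9) and genericity show that $f_{i,h}$ does not depend on $i$. Hence neither does $a_{i,l}$ for $l\le h$. Taking $l=0$ completes the proof that $B$ is $2m$-balanced.

If also $k<2m$, then (9) applies with $u=h+1$. Since $f_{j,h-1}=f_{i,h-1}$, the polynomials $f_{i,h+1}$ and $f_{i,h-1}$ agree at the points $r_{ij}$, $j\ne i$. There are more than $m$ such points, so the polynomials are equal. Multiply $f_{i,h-1}$ by $r^2+(1-r^2)$ and compare coefficients in (8). For even $l$ with $2\le l\le h$,
$$
\Big[\binom{h+1}l-\binom{h-1}l\Big]a_{i,l}=\binom{h-1}{l-2}a_{i,l-2}.
$$
The bracket is positive, so each $a_{i,l}$ with $l\le h$ is a universal multiple of $a_{i,0}$. One of the two exponents in (7) is at most $h$, and $a_{i,0}=a_{j,0}$. Hence (8) gives (7). ∎

Put $c_k=EX_1^k/(k-1)!!$ for even $k$, and $c_k=1$ for odd $k$. Call a monomial *elliptical* if it satisfies (3) with these constants.

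**Lemma 4.** *Let $\Sigma$ be generic, $s\ge3$ and $p\ge m2^s+2$. Suppose that every set of size $s$ is $m$-balanced. Then the following monomials are elliptical:*

*(i) those in at most $d$ predictors with degree below $dm2^{s-d+1}$, for $1\le d\le s$;*

*(ii) those in at most $s+1$ predictors with degree at most $2m+2$.*

*Proof.* By Lemma 3 and downward induction, every $B$ with $|B|\le s$ is $m2^{s-|B|}$-balanced. The dimension requirement holds because $m2^s-|B|\ge m2^{s-|B|}$. The case $B=\emptyset$ gives (i) for $d=1$.

Write $m_d=m2^{s-d+1}$. Consider a monomial $X^\alpha$ in exactly $d$ predictors, where $2\le d\le s+1$. Suppose that its two smallest exponents satisfy
$$
\alpha_i+\alpha_j<2m_d. \tag{10}
$$
Let $B$ index its other $d-2$ predictors. Sets of size $d-1$ are $m_d$-balanced, so (7) holds at $B$ for orders below $2m_d$.

Express $X_i$ and $X_j$ as linear forms in $X_B$, $e_{i|B}$ and $e_{j|B}$, expand, and apply (7). We obtain $EX^\alpha=Eg(X)$, where $g$ is a homogeneous polynomial of degree $|\alpha|$ in the $d-1$ predictors $B\cup\{i\}$. The polynomial $g$ depends only on $\alpha$ and $\Sigma$. Since $G\sim N(0,\Sigma)$ satisfies the same hypotheses, $EG^\alpha=Eg(G)$ as well. So $X^\alpha$ is elliptical if the monomials of $g$ are.

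For (i), a degree below $dm_d$ implies (10), and $dm_d\le(d-1)m_{d-1}$. Induction on $d$ applies.

For (ii), note that $2m+2<2sm$, so (i) covers monomials in at most $s$ predictors. Suppose that exactly $s+1\ge4$ predictors occur. If one has exponent $1$, replace it by its linear regression on the other $s$. This preserves the degree and the expectations under both $X$ and $G$. Otherwise all exponents are at least $2$, which forces $m\ge3$. The two smallest then sum to at most $m+1<2m$, so (10) holds. In both cases we are reduced to $s$ predictors. ∎

**Proof of Theorem 2.** By Theorem 1 we may assume (R), which is unaffected by standardization.

We first show by induction that every set $P$ of size $s$ is $D$-balanced. It is $1$-balanced by (R). Suppose that all such sets are $m$-balanced, where $m<D$. By (R), $E[e_{j|P}^{m+1}\mid X_P]$ is a polynomial of degree at most $m+1$. It is therefore determined by its inner products with the monomials $X_P^\alpha$, $|\alpha|\le m+1$. By Lemma 4(ii), these are
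$$
E[e_{j|P}^{m+1}X_P^\alpha]=c_{m+1+|\alpha|}\;EG_1^{m+1}\;EG_P^\alpha.
$$
They do not depend on $j$, and they vanish if $m+1$ is odd. So $P$ is $(m+1)$-balanced.

Lemma 4(i) with $m=D$ now gives (3). By Lemma 4(ii), all monomials of degree at most four are elliptical, with $c_2=1$ and $c_4=1+\omega$.

(a) Let $W=\Sigma_P^{-1/2}X_P$, so that $Q_P=\|W\|^2$. Both $e_{j|P}^2$ and $Q_P$ are uncorrelated with $W$, and
$$
\mathrm{Cov}(e_{j|P}^2,W_uW_v)=\omega\,\delta_{uv},\qquad \mathrm{Cov}(Q_P,W_uW_v)=\{2+(|P|+2)\omega\}\,\delta_{uv}.
$$
The second identity holds for nonempty sets of any size. It gives
$$
\mathrm{Var}(Q_P)=|P|\,\{2+(|P|+2)\omega\}, \tag{11}
$$
which is positive because $X$ has a density. The two sides of the variance formula in (a) are thus quadratic polynomials with the same inner products against all quadratics. Hence they are equal. The formula for the mean is (R).

(b) It remains to identify $c_{2l}$. By (a), $E[e_{2|\{1\}}^2\mid X_1]=1-b+bX_1^2$. For $2l+2<K_2$, evaluate $E[X_1^{2l}e_{2|\{1\}}^2]$ by (3) and by this formula. After division by $(2l-1)!!$,
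$$
c_{2l+2}=(1-b)\,c_{2l}+(2l+1)\,b\,c_{2l+2}.
$$
By (11), $2+3\omega>0$, so $1-b>0$. The $c_{2l}$ are positive, so $1-(2l+1)b>0$ and the product formula follows.

(c) The lower bound is (11) with $P=\{1,\dots,p\}$. For the upper bound, return to the original coordinates and let $V=\mathrm{Cov}(X)$. This is a principal submatrix of $\mathrm{Cov}(\mathbf Z)$, so $V\succeq\tau_1I$. The variable $X^TV^{-1}X$ is the sum of $Q_{\{1,\dots,p\}}$ and an affine function of $X$. These two parts are uncorrelated, because all third central moments vanish. Hence
$$
p\{2+(p+2)\omega\}\le\mathrm{Var}(X^TV^{-1}X)\le2\tau_2\|V^{-1}\|_F^2\le2\tau_2\,p/\tau_1^2.\qquad∎
$$

### S.3 Proof of Theorem 3

We perturb the normal moment generating function by a polynomial. We then correct the polynomial along coordinate subspaces of increasing dimension, halving the order of the correction at each step.

Fix $d$ and $\lambda\ge0$, and put $m=K_d/d=D2^{s-d+1}$. For $t\in\mathbb R^p$, write $|t|^2=t^T\Sigma t$ and $t_A^m=\prod_{i\in A}t_i^m$. Let $\mathbb R^B$ be the subspace of vectors supported on $B$, and let $\mathsf p_B$ be the $\Sigma$-orthogonal projection onto it. For an entire function $F$, define
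$$
(T_BF)(t)=F(\mathsf p_Bt)\,\exp\big(\lambda|t-\mathsf p_Bt|^2\big).
$$
Set
$$
M_B=\begin{cases}m(d-|B|)-1,&|B|<d,\\ D2^{s-|B|},&d\le|B|\le s.\end{cases}
$$
All these integers are at least $D$.

For a monomial, let $o_B$ be its degree in the variables outside $B$. Call the monomial *near $B$* if $o_B\le M_B$. Let $N_B$ be the ideal of entire functions whose Taylor series contains no monomial near $B$. Equivalently, these functions vanish to order $M_B+1$ along $\mathbb R^B$.

We use three facts.

**(F1)** If $B\subseteq P$, then $T_PT_B=T_B$ and $T_PN_B\subseteq N_B$. Also, $T_B$ annihilates every function that vanishes on $\mathbb R^B$.

The first identity is Pythagoras' theorem. The inclusion holds because $\mathsf p_P$ fixes $\mathbb R^B$. The last claim is immediate from the definition.

**(F2)** If $F$ is a polynomial, then $T_PF$ has finitely many monomials near $P$.

This holds because $t-\mathsf p_Pt$ depends only on the coordinates outside $P$.

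**(F3)** Let $d\le|P|\le s$, $|B|\le|P|$ and $B\ne P$, and exclude the case $|B|=|P|=d$. A monomial that is near $P$, but near no proper subset of $P$, is not near $B$.

To see this, we may assume $B\not\subseteq P$. Then $B\cap P$ is a proper subset of both sets. We have
$$
o_{B\cap P}=o_B+o_P-o_{B\cup P}, \tag{12}
$$
so it suffices to check that $M_B+M_P\le M_{B\cap P}$. There are three cases.

- If $|B|<d$, then $M_{B\cap P}\ge M_B+m$ and $M_P\le m/2$.
- If $|B\cap P|\ge d$, then $M_B$ and $M_P$ are both at most $M_{B\cap P}/2$.
- Otherwise $|B\cap P|<d\le|B|$ and $|P|>d$. The integer $M_B+M_P$ is at most $3m/4$, hence at most $m-1\le M_{B\cap P}$.

**Lemma 5.** *Let*
$$
F_0=\sum_{|A|=d}(\det\Sigma_A)^{m/2}\,t_A^m.
$$
*When $d=1$, we also allow $F_0$ to contain finitely many further terms of degree above $m$ that are monomials in $t_1^m,\dots,t_p^m$. There is a polynomial $F$ such that:*

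- *all its monomials have degree at least $K_d$;*
- *$F=F_0$ on $\mathbb R^A$ whenever $|A|=d$;*
- *$F-T_BF\in N_B$ whenever $|B|\le s$.*

*If $\lambda=0$ and $d=1$, then $\deg F\le\deg F_0$, the coefficients of $F$ are continuous in $\Sigma$, and $F=F_0$ at $\Sigma=I$.*

*Proof.* For $|B|<d$ we have $F_0\in N_B$. By (F1),
$$
T_AF_0\in N_B\qquad\text{for } |A|=d,\ B\subsetneq A. \tag{13}
$$

*Sets of size $d$.* Define $F^{(d)}$ by giving each monomial near a $d$-set $A$ its coefficient in $T_AF_0$. All other monomials keep their coefficients in $F_0$. We must check that these prescriptions agree.

Take a monomial near two distinct $d$-sets $A$ and $A'$, and put $B=A\cap A'$. By (12), $o_B\le m$. By (13), both prescribed coefficients are zero unless $|B|=d-1$ and $o_B=m$. In that case write $A=B\cup\{j\}$ and $A'=B\cup\{j'\}$. Equation (12) shows that the part of the monomial outside $B$ is $t_j^{m/2}t_{j'}^{m/2}$.

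Let $\sigma_l^2$ be the residual variance of coordinate $l$ given $B$ under $\Sigma$. Then
$$
\det\Sigma_A=\sigma_j^2\det\Sigma_B,\qquad \sigma_j(\mathsf p_At)_j=\sum_{l\notin B}\sigma_l\,\rho_{jl|B}\,t_l .
$$
Hence the part of $T_AF_0$ with $o_B=m$ is
$$
(\det\Sigma_B)^{m/2}\;t_B^m\,\Big(\sum_{l\notin B}\sigma_l\,\rho_{jl|B}\,t_l\Big)^m.
$$
The extra terms allowed for $d=1$ have too high a degree to contribute. The coefficient of $t_j^{m/2}t_{j'}^{m/2}$ in this expression is
$$
(\det\Sigma_B)^{m/2}\,t_B^m\binom m{m/2}\big(\sigma_j\sigma_{j'}\rho_{jj'|B}\big)^{m/2}.
$$
It is symmetric in $j$ and $j'$, so the prescriptions agree.

By (F2), $F^{(d)}$ is a polynomial. For $|B|<d$, (13) and (F3) give $F^{(d)}\in N_B$, and so $T_BF^{(d)}=0$. For $|A|=d$ we have $F^{(d)}-T_AF_0\in N_A$. Thus $F^{(d)}=F_0$ on $\mathbb R^A$, and $T_AF^{(d)}=T_AF_0$. We conclude that $F^{(d)}-T_BF^{(d)}\in N_B$ for all $|B|\le d$.

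*Sets of size $r$, where $d<r\le s$.* Let $F=F^{(r-1)}$ satisfy $F-T_BF\in N_B$ for $|B|<r$. For $|P|=r$, let $\Delta_P$ be the part of $T_PF-F$ that is near $P$. It is a polynomial that vanishes on $\mathbb R^P$.

For $B\subsetneq P$, put $g=F-T_BF\in N_B$. By (F1),
$$
T_PF-F=T_Pg-g\in N_B.
$$
So no monomial of $\Delta_P$ is near a proper subset of $P$. By (F3), $\Delta_P\in N_B$ for every $B\ne P$ with $|B|\le r$.

Define $F^{(r)}=F+\sum_{|P|=r}\Delta_P$. For every $|B|\le r$, the corrections vanish on $\mathbb R^B$, so $T_BF^{(r)}=T_BF$. The relations for $|B|<r$ are therefore preserved. For $|P|=r$,
$$
F^{(r)}-T_PF^{(r)}\equiv F+\Delta_P-T_PF\equiv0\pmod{N_P}.
$$

Take $F=F^{(s)}$. It lies in $N_\emptyset$, which is the degree assertion.

If $\lambda=0$, all the operations above are continuous in $\Sigma$ and do not raise degrees. If moreover $d=1$ and $\Sigma=I$, every monomial of $F_0-T_BF_0$ has $o_B\ge m>M_B$. No correction is then made. ∎

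**Proof of Theorem 3.** Suppose that a design has moment generating function
$$
\Psi(t)=e^{|t|^2/2}\big\{1+\epsilon F(t)e^{-\lambda|t|^2}\big\}, \tag{14}
$$
with $\epsilon>0$ and $F$ as in Lemma 5. Its moments of order below $K_d$ are normal. The coefficient of $t_A^m$ differs from its normal value by $\epsilon(\det\Sigma_A)^{m/2}$.

Let $|P|\le s$ and $u\in\mathbb R^P$, and let $v$ be $\Sigma$-orthogonal to $\mathbb R^P$. Since $F-T_PF\in N_P$ and $M_P\ge D$,
$$
\Psi(u+zv)=\Psi(u)\,e^{z^2|v|^2/2}+O(z^{D+1})\qquad(z\to0).
$$
Differentiating $l\le D$ times in $z$ gives
$$
E[(v^TX)^le^{u^TX}]=E(v^TG)^l\;Ee^{u^TX}\qquad\text{for all } u\in\mathbb R^P.
$$
By uniqueness of Laplace transforms, $E[(v^TX)^l\mid X_P]=E(v^TG)^l$. The variables $v^TX$ are exactly the linear combinations of the regression residuals. By polarization, all conditional moments of order at most $D$ are the normal ones. In particular (R+) holds. It remains to realize (14) by a positive density.

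(a) Let $\phi_\Sigma$ be the $N(0,\Sigma)$ density. Take $\lambda=1/4$ and consider
$$
\phi_\Sigma+\epsilon F(-\nabla)\phi_{\Sigma/2}.
$$
Its Laplace transform is (14), so it integrates to one. The ratio $F(-\nabla)\phi_{\Sigma/2}/\phi_\Sigma$ is a polynomial times $\exp(-x^T\Sigma^{-1}x/2)$, and is therefore bounded. A small $\epsilon$ gives the required density.

(b) Take $\lambda=0$ and $d=1$, so $m=K_1$. Let $\mathrm{He}_k$ denote the monic Hermite polynomials. Since $m$ is even, we can fix $\epsilon>0$, depending only on $m$, such that $1+\epsilon\,\mathrm{He}_m\ge1/2$. Put $k=m(p+1)$ and define $F_0$ by
$$
1+\epsilon F_0(t)=\prod_i(1+\epsilon t_i^m)+\zeta\sum_it_i^k,\qquad\zeta>0.
$$

The function $\phi_\Sigma+\epsilon F(-\nabla)\phi_\Sigma$ has Laplace transform (14). It equals $\phi_\Sigma\,g_\Sigma$, where $g_\Sigma$ is a polynomial of degree at most $k$ with coefficients continuous in $\Sigma$. At the identity,
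$$
g_I(x)=\prod_i\{1+\epsilon\,\mathrm{He}_m(x_i)\}+\zeta\sum_i\mathrm{He}_k(x_i).
$$
The product is at least $2^{-p}$ and $\mathrm{He}_k$ is bounded below, so $g_I>0$ for small $\zeta$. Its leading form is $\zeta\sum_ix_i^k$. Hence $g_I\ge c'(1+\|x\|^k)$ for some $c'>0$, and so $g_\Sigma>0$ for all $\Sigma$ near $I$.

Since $F=F_0$ on each axis, every marginal density is $\phi\,(1+\epsilon\,\mathrm{He}_m+\zeta\,\mathrm{He}_k)$. Its $m$th moment is $(m-1)!!+\epsilon\,m!$, so we take $c=\epsilon\,m!$.

Choose $\zeta$ small enough that also $\zeta\int e^{x^2/4}|\mathrm{He}_k|\,\phi\le1$. Then $Ee^{X_i^2/4}$ is bounded in terms of $m$ alone, which gives (C3). Finally, all moments through order four are normal. The eigenvalues of $\mathrm{Cov}(\mathbf Z)$ are thus $1$ and $2$ at $\Sigma=I$, and they lie in $[1/2,3]$ nearby. This is (C4). ∎

### S.4 Proof of Theorem 4

Under link-freeness, all pairs are $1$-balanced by Theorem 1. Two applications of Lemma 3 show that the empty set is $4$-balanced. This proves the first assertion.

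**The design.** Let $w$ be the semicircle density on $[-2,2]$, and let $U_a$ be its orthonormal polynomials. They satisfy $U_0=1$, $U_{-1}=0$ and $xU_a=U_{a+1}+U_{a-1}$, and $|U_a|\le a+1$ on $[-2,2]$. We use the density
$$
\prod_iw(x_i)\,\sum_\alpha\mu_\alpha\prod_iU_{\alpha_i}(x_i), \tag{15}
$$
for which $\mu_\alpha=E\prod_iU_{\alpha_i}(X_i)$. The coefficients are defined as follows.

1. If $\alpha$ has entries $a,b,c\ge0$ at $i,j,k$ and zeros elsewhere, put
$$
\mu_\alpha=\rho_{ij}^{(a+b-c)/2}\,\rho_{ik}^{(a+c-b)/2}\,\rho_{jk}^{(b+c-a)/2}
$$
when the three exponents are nonnegative integers.
2. If $\alpha$ has entries $b+2,b,1,1$ at $i,j,k,l$, with $b\ge1$, and zeros elsewhere, put $\mu_\alpha=\rho_{ij}^b\rho_{ik}\rho_{il}$. For $b=1$ this is symmetric in $j,k,l$, so the rule is unambiguous.
3. In all other cases put $\mu_\alpha=0$.

We have $\mu_0=1$ and $|\mu_\alpha|\le(\max_{i\ne j}|\rho_{ij}|)^{|\alpha|/2}$. So the series in (15) tends uniformly to $1$ as $\Sigma\to I$. For $\Sigma$ near $I$, it therefore defines a density with semicircle marginals and correlation matrix $\Sigma$.

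**A test for quadratic conditional means.** Fix $i\ne j$ and write $\rho=\rho_{ij}$. For a bounded variable $V$, put $\nu_{ab}=E[V\,U_a(X_i)U_b(X_j)]$, and define the formal power series
$$
\mathcal N(V)=(1-\rho uv)\sum_{a,b\ge0}\nu_{ab}\,u^av^b.
$$
From $E[U_a(X_i)U_b(X_j)]=\rho^a\delta_{ab}$ and the three-term recurrence,
$$
\mathcal N(1)=1,\qquad\mathcal N(X_i)=u+\rho v,
$$
$$
\mathcal N(X_i^2-1)=u^2+\rho uv+\rho^2v^2,\qquad\mathcal N(X_iX_j)=\rho+uv+\rho u^2+\rho v^2,
$$
with symmetric formulas for $X_j$.

The map $\mathcal N$ is injective on polynomials in $(X_i,X_j)$. For $r=1,2$, it therefore maps the polynomials of degree at most $r$ onto the polynomials in $(u,v)$ of degree at most $r$. Polynomials are dense in $L^2$ because the support is compact. Consequently, if $\mathcal N(V)$ is a polynomial of degree at most $r$, then so is $E[V\mid X_i,X_j]$.

**Verification of (R+).** For distinct $k,l\notin\{i,j\}$, rule 1 gives
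$$
\mathcal N(X_k)=\rho_{ik}u+\rho_{jk}v,\qquad
\mathcal N(X_k^2-1)=\rho_{ik}^2u^2+\rho_{ik}\rho_{jk}uv+\rho_{jk}^2v^2.
$$
For $V=X_kX_l$, the only coefficients that can be nonzero are
$$
\nu_{00}=\rho_{kl},\qquad\nu_{b+2,b}=\rho^b\rho_{ik}\rho_{il},\qquad\nu_{a,a+2}=\rho^a\rho_{jk}\rho_{jl}\qquad(a,b\ge0).
$$
Hence
$$
\mathcal N(X_kX_l)=\rho_{kl}(1-\rho uv)+\rho_{ik}\rho_{il}u^2+\rho_{jk}\rho_{jl}v^2.
$$

Given any pair of predictors, therefore, every predictor has a linear conditional mean and every term has a quadratic one. Terms also have quadratic conditional means given a single predictor, by the tower property and the identity $E[U_b(X_j)\mid X_i]=\rho^bU_b(X_i)$. Thus (R+) holds with $s=2$, and Theorem 1 completes the proof. ∎
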